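# The Price of Stability in Ensemble Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic ensembles cancel overestimation by subtracting their disagreement from the Bellman target. Adaptive Ensemble Aggregation (AEA) is designed to do so with a unique equilibrium and variance of order $1/N$, but its guarantees cover only a very small bias. We determine how far any aggregation rule can extend them. Suppose $N$ critics have independent Gaussian errors with unknown scale $\sigma$ and common mean $b\sigma$, where $b$ is known. Call a rule stable if its shared target has a unique equilibrium on every finite MDP with discount $\gamma$, under off-policy sampling, when each critic fits its own partition of the states. We find the minimax error of stable rules up to universal constants, for all $N$, $b$ and $\gamma$. Fixed accuracy takes $\exp(\gamma^2b^2/2+O(b))$ critics, against $O(b^2)$ without stability. We also find the exact constant as $N\to\infty$. It equals the Cramér–Rao bound if and only if $\gamma\,\mathbb E|1+bZ|\le1$ for a standard normal $Z$. Beyond this threshold, an asymptotically optimal rule ignores a band of ranks and gives negative weight to the most optimistic critics.

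## 1 Introduction

Off-policy actor-critic methods often train several critics on one pessimistic target. Common choices are the minimum of the ensemble (Lan et al., 2020), the minimum of a random pair (Chen et al., 2021), and the average of the lowest estimates (Wu et al., 2021). AEA (Werge et al., 2025) uses $\mu+\bar\kappa\delta$, where $\mu$ is the ensemble mean, $\delta$ is the mean absolute pairwise difference, and $\bar\kappa$ is learned.

Werge et al. argue that this target combines a unique equilibrium, zero bias, and variance at the Cramér–Rao rate (their Theorems 4.1, 4.3 and 4.7). Their argument needs the bias-cancelling $\bar\kappa$ to lie in a region where the update contracts in the supremum norm. At $\gamma=0.99$, that region covers a bias of less than $0.012$ standard deviations. This leaves three questions:

- Is the contraction condition needed, or is it an artifact of the proof?
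- How many critics does the best stable rule need to cancel a larger bias?
- When can a stable rule reach the Cramér–Rao bound, and what is optimal when it cannot?

We answer them in the Gaussian error model of Werge et al., for critics that may generalize differently from one another. The lower bounds cover arbitrary stable functions of the $N$ estimates, including biased and nonsmooth ones. The matching rules are weighted averages of the sorted estimates.

The obstruction has a simple cause. A stable rule cannot extrapolate from the spread of the ensemble by more than a factor $1/\gamma$. To move $b$ standard deviations, it must rely on the few critics that lie about $\gamma b$ standard deviations from the center. The expected number of such critics then plays the role of the sample size.

## 2 Shared Targets with Heterogeneous Critics

Fix a policy and write $s$ for a state–action pair, which we call a state. Let $P$ be the transition kernel, $r$ the reward, and $\gamma\in(0,1)$ the discount. Put $L=1/\gamma$. A *rule* is any function $A:\mathbb R^N\to\mathbb R$, with $N\ge2$. It updates the ensemble $\mathcal Q=(Q_1,\dots,Q_N)$ by

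$$y=r+\gamma P\,A(\mathcal Q),\qquad Q_i\leftarrow\Pi_i\,y. \tag{1}$$

Critic $i$ is an *averager* if $\Pi_i$ is a Markov kernel (Gordon, 1995). It is a *partition critic* if $\Pi_i$ is the least-squares projection onto functions constant on the cells of its own partition. All critics use the same sampling distribution $d$. Partition critics are averagers, so a single one always converges.

**Definition 2.1.** A rule is *stable* if (1) has exactly one fixed point for every finite MDP with discount $\gamma$, every $d$ of full support, and all partition critics. It is *contractive* if $\operatorname{Lip}(A)<L$, where $\operatorname{Lip}$ is the Lipschitz constant for the supremum norm.

Stability concerns only fixed points. Smaller steps and delayed target networks therefore cannot restore it.

To measure accuracy at a state with true value $q$, let the critics report

$$X_i=q+b\sigma-\sigma Z_i,\qquad Z_1,\dots,Z_N\ \text{i.i.d. }\mathcal N(0,1).$$

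The ratio $b\ge0$ of bias to noise is known. The pair $(q,\sigma)$ is unknown, because one rule must serve states with different values and noise levels. This is the setting in which a single $\bar\kappa$ can cancel the bias at every state. Define

$$R(A)=\sup_{q\in\mathbb R,\ \sigma>0}\frac{\mathbb E(A(X)-q)^2}{\sigma^2},\qquad R_N^*(b,\gamma)=\inf_{A\text{ stable}}R(A).$$

Randomized rules are covered too: averaging out their randomness preserves the expected update and does not increase $R$.

The Cramér–Rao bound for this problem is $(1+b^2/2)/N$. If stability is ignored, AEA with $\bar\kappa=-b\sqrt\pi/2$ is unbiased and has risk at most $(1+2b^2)/N$. This follows from Fact A.1 and the independence of $\mu$ and $\delta$.

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the normal density, distribution function and tail. The symbols $\lesssim$ and $\asymp$ hide universal constants.

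## 3 Two Families of Stable Rules

**Subset extrapolation.** For $2\le K\le N$, let $U_K^-$ and $U_K^+$ be the minimum and maximum of a $K$-subset of the estimates, averaged over all such subsets. For $\theta\in[0,1]$, set

$$A_{K,\theta}=(1-\theta)\mu+\theta\Big(\frac{L+1}{2}\,U_K^--\frac{L-1}{2}\,U_K^+\Big). \tag{2}$$

Its Lipschitz constant is at most $1-\theta+\theta L$, so it is contractive for $\theta<1$. Since $U_2^\pm=\mu\pm\delta/2$, the case $K=2$ is AEA with $\bar\kappa=-\theta L/2$.

**Rank weighting.** Let $\mathcal W$ be the space of functions $w:\mathbb R\to\mathbb R$ with finitely many discontinuities and $\sup_z|w(z)|/(1+|z|)<\infty$. Sort the estimates as $x_{[1]}\ge\dots\ge x_{[N]}$ and set

$$A_w(x)=\sum_{j=1}^N x_{[j]}\int_{(j-1)/N}^{j/N}w(\Phi^{-1}(u))\,du. \tag{3}$$

Large arguments of $w$ thus correspond to pessimistic critics. Order statistics are 1-Lipschitz, so $\operatorname{Lip}(A_w)\le\mathbb E|w(Z)|$.

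**Cost.** Both families are fixed linear combinations of order statistics, so each target costs one sort.

## 4 Theoretical Analysis

We first show that contraction is necessary, apart from the boundary case. All proofs are in Appendix B.

**Theorem 4.1.**

1. *If $A$ is contractive, then (1) is a supremum-norm contraction for all bounded rewards and all averager critics. In particular, $A$ is stable.*
2. *If $A$ is stable, then $\operatorname{Lip}(A)\le1/\gamma$.*
3. *Suppose $A(x+c\mathbf 1)=A(x)+c$ for all $x,c$, and $A$ satisfies Definition 2.1 with $d$ restricted to discounted occupancy measures of the policy. Then $\operatorname{Lip}(A)\le(2-\gamma)/\gamma$.*

The next inequality converts a Lipschitz bound into a risk bound. A *certificate* consists of numbers $\alpha,\beta\in\mathbb R$ and $\lambda\ge0$, together with a Lipschitz function $f$ satisfying $|f|\le\lambda$. Put $h(z)=\alpha+\beta z-f(z)$ and $I(h)=\mathbb E[h(Z)^2+h'(Z)^2]$.

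**Theorem 4.2.** *For any $L\ge1$, any rule with $\operatorname{Lip}(A)\le L$, and any certificate,*

$$R(A)\ \ge\ B:=\frac{(\alpha+\beta b-L\lambda)_+^2}{N\,I(h)+\beta^2}. \tag{4}$$

*In particular,*

$$R(A)\ \ge\ \frac{(b-La)^2}{1+4N\bar\Phi(a)}\qquad\text{for all }0\le a\le b/L. \tag{5}$$

The classical argument shifts and rescales the sample, which is the case $f=0$. Subtracting a bounded $f$ lets the perturbation leave typical critics in place. This makes $I(h)$ very small, while stability limits the loss in the numerator to $L\lambda$. The resulting bound is sharp in every regime.

**Theorem 4.3.** *Uniformly over $N\ge2$, $b\ge0$ and $\gamma\in(0,1)$,*

$$R_N^*(b,\gamma)\ \asymp\ \frac1N+\frac{b^2}{(1+\gamma b)^4}\,\ln^2\!\Big(1+\frac1{\sqrt{N\bar\Phi(\gamma b)}}\Big).$$

*A contractive rule of the form (2) attains this rate.*

**Corollary 4.4.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. As $b\to\infty$, the least $N$ with $R_N^*(b,\gamma)\le\varepsilon^2$ is $\exp(\gamma^2b^2/2+O(b))$.*

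For fixed $b$, the rate $1/N$ survives and stability affects its constant. To identify that constant, call $w\in\mathcal W$ *feasible* if

$$\mathbb E\,w(Z)=1,\qquad\mathbb E[Zw(Z)]=b,\qquad\mathbb E|w(Z)|\le1/\gamma.$$

Let $\psi_w$ be the antiderivative of $w$ with $\mathbb E\psi_w(Z)=0$, and define

$$V(b,\gamma)=\inf_{w\text{ feasible}}\mathbb E\,\psi_w(Z)^2.$$

**Theorem 4.5.** *Fix $b>0$ and $\gamma\in(0,1)$. The infimum $V$ is attained by some $w^*$, and the following hold.*

- *$NR_N^*\to V$ as $N\to\infty$. Moreover, $R_N^*\ge V/(N+C)$ for all $N$, with $C$ depending only on $b$ and $\gamma$.*
- *The contractive rules $(1-1/N)A_{w^*}+\mu/N$ attain the limit.*
- *If $\gamma\,\mathbb E|1+bZ|\le1$, then $w^*(z)=1+bz$ and $V=1+b^2/2$.*
- *Otherwise $V>1+b^2/2$, and there are $\beta>0$ and $z_-\le a_-/2<a_+/2\le z_+$ such that*

$$w^*(z)=\begin{cases}\beta(2z-a_-)<0,&z<z_-,\\ 0,&z_-\le z\le z_+,\\ \beta(2z-a_+)>0,&z>z_+.\end{cases} \tag{6}$$

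Definition 2.1 ranges over all MDPs. One might hope that instability occurs only for ensembles far from Gaussian, or that tuning the rule to the task avoids it. The last result excludes both possibilities for rules that commute with shifts and positive scalings. These include AEA at every fixed $\bar\kappa$.

**Theorem 4.6.** *Fix $N$, $b$, $\gamma$ and a certificate with $\lambda>0$. Let $B$ be its bound in (4) with $L=1/\gamma$. There is a single continuous-state MDP, with partition critics and a sampling distribution that omits the successor states, on which the following holds for every Lipschitz rule $A$ commuting with shifts and positive scalings.*

- *Update (1) has a fixed point at which the critic errors at a random successor state $s'$ are i.i.d. Gaussian with variance 1. Their mean is $b$ if $A$ is unbiased.*
- *If $\mathbb E\big(A(\mathcal Q(s'))-Q^\pi(s')\big)^2<B$ at this fixed point, then the fixed point is unstable, and (1) has a second fixed point or an unbounded orbit.*

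**Robustness of the bounds.** The lower bounds in Theorems 4.3 and 4.5 use stability only through $\operatorname{Lip}(A)$. By Theorem 4.1(3), they persist under on-policy sampling for rules that commute with shifts, with $\gamma$ replaced by $\gamma/(2-\gamma)$. Knowing $\sigma$ within a factor of two changes neither the rate nor the limit $V$ (Remark B.1).

## 5 Related Work

**Convergent aggregation.** Nonexpansiveness is the classical sufficient condition for convergence (Gordon, 1995; Littman and Szepesvári, 1996), and Lan et al. (2020) apply it to ensembles. By (5) with $L=1$, every nonexpansive rule needs at least $\exp(b^2/2-O(b))$ critics for fixed accuracy. The negative weights in (2) are thus needed for the optimal exponent. Asadi and Littman (2017) and Ren et al. (2021) obtain multiple fixed points from expansive backups. Theorem 4.1 develops that idea for arbitrary ensemble rules.

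**Pessimism and ensemble size.** The closest work is Werge et al. (2025), who analyze one family of rules and compare it with the random-pair minimum. A pairwise penalty also appears in Cetin and Celiktutan (2023). An et al. (2021) interpret the ensemble minimum as a lower confidence bound and observe that it can require very many critics. Corollary 4.4 shows that, in our model, no stable replacement avoids exponential growth. Ghasemipour et al. (2022) identify a different defect of shared targets in the infinite-width limit.

**Constrained efficiency.** Efficient rank weights without constraints, and the linearization we use for them, are classical (Chernoff et al., 1967; Stigler, 1974). Feng et al. (2024) find the optimal convex M-estimator by projecting the score onto monotone functions. Aichele et al. (2025) characterize coherent risk estimators and note that the Gaussian plug-in estimator is not monotone. García Trillos et al. (2025) bound the Euclidean sensitivity of unbiased estimators from below. These works do not determine the minimax risk under a supremum-norm Lipschitz constraint. Our proof of (4) adapts the differential-inequality method of Hodges and Lehmann (1951). The dual problem behind (6) is a Gaussian analogue of the taut string (Mammen and van de Geer, 1997).

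## 6 Numerical Comparison

We evaluate the formulas at $\gamma=0.99$, the discount used by Werge et al. AEA removes $2|\bar\kappa|/\sqrt\pi$ standard deviations. Comparing the zero vector with a sign vector that is as balanced as possible, and with its negative, gives $\operatorname{Lip}(\delta)\ge1$ and $\operatorname{Lip}(\mu+\bar\kappa\delta)\ge|\bar\kappa|$. These yield the first two rows below.

| Requirement | Bias $b$ that can be cancelled |
|---|---|
| AEA in the region of Werge et al. | less than $0.012$ |
| AEA at any stable $\bar\kappa$, for any $N$ | less than $1.14$ |
| Best stable rule, at the Cramér–Rao bound as $N\to\infty$ | up to a threshold between $0.51$ and $0.52$ |
| Best stable rule, at risk $(V+o(1))/N$ | any $b$ |

The constant in the last row grows quickly. For $b=5$, inequality (5) with $a=4.5$ gives $V>15{,}000$, while the Cramér–Rao constant is $13.5$.

## 7 Impact and Limitations

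In the Gaussian model, a unique equilibrium, bias cancellation and asymptotic efficiency are compatible exactly when $\gamma\,\mathbb E|1+bZ|\le1$. Larger biases can still be removed stably, at a cost exponential in $b^2$.

The necessity of contraction relies on critics with different function classes. If all critics apply the same projection to the same target, their disagreement does not respond to that target and the obstruction disappears. Independent targets and separately trained uncertainty models also lie outside (1). Our upper bounds assume that $b$ is known, and their convergence guarantee covers averagers rather than general neural networks. Finally, the results concern the accuracy of the target and make no claim about the return of the learned policy.

# Appendix

## A Prior Results

**Fact A.1** (Hoeffding, 1948). The average of a square-integrable symmetric kernel over all $K$-subsets of $N$ i.i.d. variables has variance at most $K/N$ times that of the kernel.

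**Fact A.2** (Gaussian maxima). Let $M_K$ be the maximum of $K\ge2$ independent standard normals, and let $e_K=\mathbb EM_K$. Then $\pi^{-1/2}\le e_K\le\sqrt{2\ln K}$. Also $\operatorname{Var}M_K\lesssim1/\ln K$ (see Chatterjee, 2014), so $\operatorname{Var}M_K\lesssim e_K^{-2}$. Finally, $\bar\Phi(e_K)\le1/K$, because concavity gives $\ln\Phi(e_K)\ge\mathbb E\ln\Phi(M_K)=-1/K$.

**Fact A.3** (Mills' ratio). For $z\ge0$, we have $z\le\phi(z)/\bar\Phi(z)\le1+z$. Integrating gives, for $0\le a\le t$,

$$\frac{t^2-a^2}{2}\le\ln\frac{\bar\Phi(a)}{\bar\Phi(t)}\le(1+t)(t-a).$$

**Fact A.4** (Gaussian integration by parts). Let $H^1$ be the Hilbert space of locally absolutely continuous $h$ with squared norm $I(h)<\infty$. The operator $Sh=zh-h'$ maps each monic Hermite polynomial to the next. It is an isometry from $H^1$ onto the mean-zero functions in $L^2(\phi)$. Writing $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\phi)$, we have $\mathbb E[\psi'h]=\langle\psi,Sh\rangle$ for all $\psi,h\in H^1$.

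## B New Results

### B.1 Proof of Theorem 4.1

**Part 1.** Markov kernels are nonexpansive in the supremum norm. Hence (1) has Lipschitz constant at most $\gamma\operatorname{Lip}(A)<1$.

For the other parts, given $x,x'\in\mathbb R^N$, write $\Delta=A(x')-A(x)$ and $\bar a=(A(x)+A(x'))/2$. Both constructions use states $s^\epsilon$ and $s_i^\epsilon$, where $\epsilon=\pm1$ and $1\le i\le N$. Both are symmetric under $\epsilon\mapsto-\epsilon$. It therefore suffices to produce a fixed point with

$$\mathcal Q(s^+)=x',\qquad\mathcal Q(s^-)=x\ne x', \tag{7}$$

since its mirror image is a second fixed point. All cells not mentioned below are singletons.

**Part 2.** If $\operatorname{Lip}(A)>L$, choose $x,x'$ and $\omega\in(0,1)$ with $\omega\gamma\Delta\ge\|x'-x\|_\infty>0$. Put $\rho_i=(x_i'-x_i)/(\omega\gamma\Delta)\in[-1,1]$. Define the instance as follows.

- State $s^\epsilon$ has reward $0$ and moves to $s^+$ or $s^-$ with equal probability.
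- State $s_i^\epsilon$ has reward $r_i$ and moves to $s^{\epsilon'}$, where $\mathbb E\epsilon'=\epsilon\rho_i$.
- The weights $d(s^\epsilon)$ and $d(s_i^\epsilon)$ are proportional to $1-\omega$ and $\omega$.
- Critic $i$ has the cells $\{s^+,s_i^+\}$ and $\{s^-,s_i^-\}$.

Under (7), we have $y(s^\epsilon)=\gamma\bar a$ and $y(s_i^\epsilon)=r_i+\gamma\bar a+\epsilon\gamma\rho_i\Delta/2$. Hence

$$\Pi_iy(s^\epsilon)=\gamma\bar a+\omega r_i+\epsilon(x_i'-x_i)/2.$$

Choose $r_i$ so that the first two terms sum to $(x_i+x_i')/2$. The update then reproduces (7). Only $s^\pm$ are successors, so the updated ensemble is a fixed point. Thus $A$ is not stable.

**Part 3.** Let $x'=x+c\mathbf 1_J$, where $c>0$ and $J\subseteq\{1,\dots,N\}$. Suppose $\gamma\Delta>c$, and put $\omega=c/(\gamma\Delta)\in(0,1)$. Define the instance as follows.

- State $s^\epsilon$ is absorbing with reward $0$.
- State $s_i^\epsilon$ has reward $r_i$ and moves to an absorbing state $o$ with reward $-\gamma A(0)$.
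- The initial probabilities of $s^\epsilon$ and $s_i^\epsilon$ are proportional to $\omega$ and $(1-\omega)/(1-\gamma)$.
- For $i\in J$, critic $i$ has the two cells of Part 2. For $i\notin J$, it has their union as one cell.

The occupancy measure has full support, and its weights on $s^\epsilon$ and $s_i^\epsilon$ are proportional to $\omega$ and $1-\omega$. The update preserves $\mathcal Q(o)=0$. Under this condition and (7),

$$\Pi_iy(s^\epsilon)=\omega\gamma\bar a+(1-\omega)\big(r_i+\gamma A(0)\big)+\epsilon\,\tfrac c2\,\mathbf 1\{i\in J\}.$$

Choosing $r_i$ so that the first two terms sum to $(x_i+x_i')/2$ reproduces (7), which contradicts uniqueness.

Thus $A(x+c\mathbf 1_J)-A(x)\le c/\gamma$ for all $x$, $J$ and $c>0$. If $\|v\|_\infty\le c$, the level sets of $v+c\mathbf 1$ express it as $\sum_jc_j\mathbf 1_{J_j}$, with $c_j\ge0$ and $\sum_jc_j\le2c$. Therefore

$$A(x+v)-A(x)=A(x+v+c\mathbf 1)-A(x)-c\le(2/\gamma-1)c.\qquad\square$$

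### B.2 Proof of Theorem 4.2

Assume $R=R(A)<\infty$. Put $m=q+b\sigma$, so that $X_i=m-\sigma Z_i$. Define

$$M(m,\sigma)=\mathbb EA(X),\qquad D(g)=\sum_{i=1}^N\mathbb E\big[\partial_iA(X)\,g(Z_i)\big].$$

The gradient of $A$ exists almost everywhere and has $\ell_1$ norm at most $L$. Hence, at every $(m,\sigma)$,

$$D(f)\le L\lambda. \tag{8}$$

The rest of the proof of (4) uses only (8) and the finiteness of $\operatorname{Lip}(A)$.

The function $M$ is smooth, with $\partial_mM=D(1)$ and $\partial_\sigma M=-D(z)$. Let $\eta=(M-m)/\sigma+b$ be the normalized bias, and let $\nu=\sqrt{\operatorname{Var}A(X)}/\sigma$. Then $\eta^2+\nu^2\le R$. Applying Fact A.4 in each coordinate gives

$$D(h)=-\frac1\sigma\,\mathbb E\Big[A(X)\sum_iSh(Z_i)\Big]\le\nu\sqrt{NI(h)},$$

because the sum has mean zero and variance $NI(h)$.

Now follow the curve $\sigma(\tau)=e^{-\beta\tau}$, $\dot m=\alpha\sigma$, for $\tau\ge0$. Along it, $\dot M=\sigma D(\alpha+\beta z)=\sigma(D(h)+D(f))$. With $\Lambda=\alpha+\beta b-L\lambda$, we obtain

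$$\begin{aligned}\dot\eta&=D(h)+D(f)-\alpha+\beta(\eta-b)\\&\le\nu\sqrt{NI(h)}+\beta\eta-\Lambda\\&\le\sqrt{(NI(h)+\beta^2)R}-\Lambda.\end{aligned} \tag{9}$$

Since $\eta$ is bounded on $[0,\infty)$, the last expression cannot be negative. This proves (4).

For (5), take $\alpha=0$, $\beta=1$, $\lambda=a$ and $f(z)=\max(-a,\min(z,a))$. Then

$$I(h)=2\,\mathbb E(Z-a)_+^2+2\bar\Phi(a)\le4\bar\Phi(a),$$

since $\mathbb E(Z-a)_+^2=(1+a^2)\bar\Phi(a)-a\phi(a)\le\bar\Phi(a)$ by Fact A.3. $\square$

**Remark B.1.** Suppose the supremum defining $R$ is restricted to $\sigma\in[1/2,1]$. For $\beta>0$, integrate (9) up to time $(\ln2)/\beta$ and use $|\eta|\le\sqrt R$. This gives $\sqrt R\,\big(\sqrt{NI(h)+\beta^2}+3\beta\big)\ge\Lambda$. For $\beta=0$, the proof is unchanged. All certificates below have $\beta\ge0$, so the rate and its limiting constant are unaffected.

### B.3 Proof of Theorem 4.3 and Corollary 4.4

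Put $t=\gamma b$, $k=N\bar\Phi(t)$ and $\Gamma=b/(1+t)^2$. When $k<1$, also put $\ell=1+\ln(1/k)$. The claimed rate is equivalent to

$$\frac1N+\frac{\Gamma^2}{k}\quad\text{if }k\ge1,\qquad\qquad\frac1N+\Gamma^2\ell^2\quad\text{if }k<1.$$

**Lower bound.** By Theorem 4.1, inequalities (4) and (5) apply to every stable rule. The certificate with $\alpha=1$ and $\beta=\lambda=0$ gives $R\ge1/N$.

Next take $a=t-t/(1+t)^2$. Then $b-La=\Gamma$, and Fact A.3 gives $\bar\Phi(a)\le e\,\bar\Phi(t)$. Thus (5) yields

$$R\ge\frac{\Gamma^2}{1+4ek}.$$

This settles the case $k\ge1$, and gives $R\gtrsim\Gamma^2$ when $k<1$.

For $k<1$, also take $a\in[0,t)$ with $N\bar\Phi(a)=1$. Fact A.3 gives $t-a\ge\ln(1/k)/(1+t)$, so $b-La=(b/t)(t-a)\ge\Gamma\ln(1/k)$. Hence $R\ge\Gamma^2\ln^2(1/k)/5$. Together, the two bounds give $R\gtrsim\Gamma^2\ell^2$.

**Upper bound.** Use (2) with

$$K=\min\{N,\lceil1/\bar\Phi(t)\rceil\}\ge2,\qquad\theta=\min\{1,t/e_K\}.$$

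The rule commutes with shifts and positive scalings, so we may take $q=0$ and $\sigma=1$. Its bias is $b-\theta Le_K=L(t-e_K)_+$. Since $\theta L\le b/e_K$, Facts A.1 and A.2 bound its standard deviation by

$$N^{-1/2}+\theta L\sqrt{\tfrac KN\operatorname{Var}M_K}\ \lesssim\ N^{-1/2}+\frac{b}{(1+e_K)^2}\sqrt{\frac KN}. \tag{10}$$

There are three cases.

- **$k\ge1$.** Here $K=\lceil1/\bar\Phi(t)\rceil$, so $K/N\le2/k$. Also $\bar\Phi(e_K)\le1/K\le\bar\Phi(t)$, so $e_K\ge t$. The bias vanishes and the last term of (10) is $O(\Gamma/\sqrt k)$.
- **$k<1$ and $t\le e_N$.** Here $K=N$. The bias vanishes and the last term is $O(\Gamma)$.
- **$k<1$ and $t>e_N$.** Again $K=N$, and now $t\asymp1+t$. Facts A.2 and A.3 give $t^2-e_N^2\le2\ln(1/k)\le2\ell$. The bias is $b(t-e_N)/t\le b(t^2-e_N^2)/t^2\lesssim\Gamma\ell$. Moreover, $t^2\le e_N^2+2\ell\lesssim(1+e_N)^2\ell$, so the last term is $O(\Gamma\ell)$.

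The risk is continuous in $\theta$. If $\theta=1$, decreasing it slightly gives a contractive rule with the same rate.

**The corollary.** At $N=\lceil1/\bar\Phi(t)\rceil$, the risk is $O(1/N+\Gamma^2)$, which tends to zero as $b\to\infty$. Conversely, $R_N^*\le\varepsilon^2$ forces $\ln(1/k)\le\sqrt5\,\varepsilon/\Gamma=O(b)$. The claim follows from $-\ln\bar\Phi(t)=t^2/2+O(\ln t)$. $\square$

### B.4 Proof of Theorem 4.5

**Step 1: projection.** Whenever $l>|x|$ and $y\in\mathbb R$, some $w\in\mathcal W$ has $\mathbb Ew=x$, $\mathbb E[Zw]=y$ and $\mathbb E|w|\le l$. Indeed,

$$w(z)=x+y\,\frac{\operatorname{sign}(z)\mathbf 1\{|z|>a\}}{2\phi(a)}$$

has these two moments, and $\mathbb E|w|\le|x|+|y|/a\le l$ for large $a$.

Since $L>1$, the convex set $\{\psi_w:w\text{ feasible}\}$ is nonempty. Let $\psi^*$ be the point of least norm in its $L^2(\phi)$ closure, and let $h^*=S^{-1}\psi^*$. Then $I(h^*)=\|\psi^*\|^2=V$, and

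$$\mathbb E[wh^*]=\langle\psi_w,\psi^*\rangle\ge V\qquad\text{for every feasible }w. \tag{11}$$

Because $S1=z$ and $Sz=z^2-1$, the moment constraints pass to the closure as $\langle\psi^*,z\rangle=1$ and $\langle\psi^*,z^2-1\rangle=b$. Bessel's inequality gives

$$V\ge1+b^2/2,\quad\text{with equality iff }\psi^*=z+\tfrac b2(z^2-1). \tag{12}$$

**Step 2: multipliers.** On the open cone $\{l>|x|\}$, define

$$F(x,y,l)=\inf\{\mathbb E[wh^*]:\ w\in\mathcal W,\ \mathbb Ew=x,\ \mathbb E[Zw]=y,\ \mathbb E|w|\le l\}.$$

This function is convex, positively homogeneous, and nonincreasing in $l$. It is never $+\infty$, and it is finite at $(1,b,L)$ by (11). It is therefore finite on the whole cone and has a subgradient $(\alpha,\beta,-\lambda)$ at $(1,b,L)$, with $\lambda\ge0$. Homogeneity gives $F\ge\alpha x+\beta y-\lambda l$, with equality at that point. Thus

$$\Lambda=\alpha+\beta b-L\lambda\ge V.$$

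Letting $l\downarrow\mathbb E|w|$ also gives $\mathbb E[w(h^*-\alpha-\beta Z)]\ge-\lambda\mathbb E|w|$ for every $w\in\mathcal W$. Take $w$ to be plus or minus the indicator of a short interval. Since $h^*$ is continuous, it lies in the tube

$$\mathcal T=\{h\in H^1:|h(z)-\alpha-\beta z|\le\lambda\text{ for all }z\}.$$

For $h\in\mathcal T$ and feasible $w$, we have $\langle\psi_w,Sh\rangle=\mathbb E[wh]\ge\Lambda\ge V$. Hence $\langle Sh^*,Sh\rangle\ge I(h^*)$, so $h^*$ is the unique minimizer of $I$ on $\mathcal T$.

Finally, $1=\langle\psi^*,S1\rangle=\mathbb Eh^*\ge\alpha-\lambda\ge\alpha-L\lambda$. Thus $\beta b\ge V-1>0$, and so $\beta>0$.

**Step 3: the minimizer on the tube.** If $\lambda=0$, then $h^*$ is affine and $\psi^*$ is quadratic. The moment constraints force $\psi^*=\psi_{w^*}$ with $w^*=1+bz$.

Suppose $\lambda>0$, and put $a_\pm=(-\alpha\pm\lambda)/\beta$. After division by $\beta$, the tube becomes $z-a_+\le h\le z-a_-$. Let

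$$p_\pm(z)=S(z-a_\pm)=z^2-a_\pm z-1,\qquad c_0=\max\{\min p_+,\min p_-\}.$$

For $c\ge c_0$, let $z_+$ be the larger root of $p_+=c$ and $z_-$ the smaller root of $p_-=c$. Then $z_-\le a_-/2<a_+/2\le z_+$. Let $\chi_c$ be the continuous function equal to $p_-$ left of $z_-$, to $c$ on $[z_-,z_+]$, and to $p_+$ right of $z_+$.

We claim that $\mathbb E\chi_c=0$ for some $c$. This expectation is continuous in $c$ and at least $c$, so it suffices to show $\mathbb E\chi_{c_0}\le0$. Note that $p_--p_+=(a_+-a_-)z$.

- If $|a_+|\le|a_-|$, then $a_-<0$ and $c_0=\min p_+$, so $\chi_{c_0}\le p_+$ everywhere.
- Otherwise $a_+>0$ and $c_0=\min p_-$, so $\chi_{c_0}\le p_-$ everywhere.

Both $p_\pm$ have mean zero, which proves the claim.

For this $c$, define $h$ by

$$h(z)\phi(z)=\int_z^\infty\chi_c\,\phi=-\int_{-\infty}^z\chi_c\,\phi.$$

Then $h$ is $C^1$ and $Sh=\chi_c$. Moreover, $h=z-a_+$ for $z\ge z_+$, and $h=z-a_-$ for $z\le z_-$.

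Between these points, $h'=zh-c$. Hence $g=h'$ satisfies $g''=zg'+2g$, with $g(z_\pm)=1$. An interior maximum above 1 would have $g'=0$ and $g''>0$, which is impossible. So $h'\le1$, and $z-h$ is nondecreasing from $a_-$ to $a_+$. Thus $h$ lies in the rescaled tube.

Let $w=\chi_c'$. It is positive only where $h$ is on the lower wall of the tube, and negative only where $h$ is on the upper wall. For every $\tilde h$ in the tube,

$$\langle Sh,S(\tilde h-h)\rangle=\mathbb E[w(\tilde h-h)]\ge0.$$

So $h$ minimizes $I$ there. It follows that $h^*=\beta h$ and $\psi^*=\psi_{w^*}$, with $w^*=\beta w$ of the form (6).

**Step 4: feasibility and the lower bound.** In both cases $w^*\in\mathcal W$, and it satisfies the two moment constraints. For Lipschitz $g$ with $|g|\le1$, passing to the closure gives $\mathbb E[w^*g]=\langle\psi^*,Sg\rangle\le L$. Approximating $\operatorname{sign}w^*$ yields $\mathbb E|w^*|\le L$. Thus $w^*$ is feasible and attains $V$.

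If $\mathbb E|1+bZ|\le L$, then $1+bz$ is feasible, and it is the optimizer by (12). Otherwise $w^*$ differs from $1+bz$, so $\lambda>0$ and (12) is strict. This proves the last two assertions.

In both cases $f=\alpha+\beta z-h^*$ is Lipschitz and bounded by $\lambda$. Theorems 4.1 and 4.2 give

$$R_N^*\ge\frac{V^2}{NV+\beta^2}=\frac{V}{N+\beta^2/V}.$$

**Step 5: attainment.** Let $W(u)=\int_0^uw^*\circ\Phi^{-1}$, and let $F_N$ be the empirical distribution function of $Z_1,\dots,Z_N$. Then $A_{w^*}(X)=q-\sigma(T_N-b)$, where $T_N=\int_0^1F_N^{-1}\,dW$ and $b=\int_0^1\Phi^{-1}\,dW$. By Fubini's theorem,

$$T_N-b=-\int_{\mathbb R}\big[W(F_N(z))-W(\Phi(z))\big]\,dz=\frac1N\sum_i\psi^*(Z_i)-\int_{\mathbb R}\rho_N(z)\,dz,$$

where $\rho_N=W(F_N)-W(\Phi)-w^*\cdot(F_N-\Phi)$. The first term has mean square $V/N$. We show that the second is $o(N^{-1/2})$ in $L^2$.

Put $v(z)=\Phi(z)\bar\Phi(z)$, and let $C$ denote constants depending on $w^*$. Linear growth of $w^*$ implies $|W'(u)|\le C(u^{-1/4}+(1-u)^{-1/4})$. Combined with $|\tilde u^{3/4}-u^{3/4}|\le u^{-1/4}|\tilde u-u|$, this gives

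$$|\rho_N|\le Cv^{-1/4}|F_N-\Phi|,\qquad\text{so}\qquad\sqrt N\,\|\rho_N(z)\|_2\le Cv(z)^{1/4}.$$

The last bound is integrable in $z$.

At a continuity point $z$ of $w^*$, we can write $\rho_N(z)=\xi_N\,(F_N(z)-\Phi(z))$, where $\xi_N$ is bounded and tends to zero in probability. Since $\mathbb E(F_N(z)-\Phi(z))^4=O(N^{-2})$, the Cauchy–Schwarz inequality gives $\sqrt N\|\rho_N(z)\|_2\to0$. Minkowski's inequality and dominated convergence then give $\sqrt N\,\|\int\rho_N\|_2\to0$. Hence $NR(A_{w^*})\to V$.

Mixing in the mean with weight $1/N$ changes $\sqrt R$ by $O(1/N)$. The resulting rule has Lipschitz constant at most $L-(L-1)/N<L$, so it is contractive. $\square$

### B.5 Proof of Theorem 4.6

**The instance.** There are data states $(\epsilon,z)\in\{\pm1\}\times\mathbb R$ and successor states $(\epsilon,\mathbf z)\in\{\pm1\}\times\mathbb R^N$.

- Successor states are absorbing with reward $0$, so their true value is $0$.
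- Data state $(\epsilon,z)$ has reward $b-z$. It moves to $(\epsilon',\mathbf Z)$, where $\mathbf Z$ is standard normal and $\epsilon'$ is an independent sign with mean $\epsilon f(z)/\lambda$.
- The distribution $d$ draws a data state with uniform $\epsilon$ and standard normal $z$.
- Critic $i$ places $(\epsilon,\mathbf z)$ in the cell of the data state $(\epsilon,z_i)$. Thus $\Pi_iy(\epsilon,\mathbf z)=y(\epsilon,z_i)$.

Nothing in this instance depends on $A$.

**Reduction to two variables.** Define $(u,v)$ by $\mathbb EA(\mathcal Q(\epsilon,\mathbf Z))=v+\epsilon u$. The update depends only on these two numbers, and produces

$$Q_i(\epsilon,\mathbf z)=b-z_i+\gamma v+\gamma\epsilon u\,f(z_i)/\lambda.$$

Let $G(u)=\mathbb EA\big((b-Z_i+\gamma uf(Z_i)/\lambda)_{i\le N}\big)$. Since $A$ commutes with shifts, (1) reduces to

$$u\leftarrow H(u):=\frac{G(u)-G(-u)}2,\qquad v\leftarrow\gamma v+\frac{G(u)+G(-u)}2.$$

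The point $u=0$, $v=G(0)/(1-\gamma)$ is fixed. There the critic errors at a random successor are i.i.d. $\mathcal N(b+\gamma v,1)$. The number $G(0)$ is the normalized bias of $A$, so $v=0$ for an unbiased rule. This proves the first assertion.

**Instability.** The mean squared error at this fixed point is

$$\frac{G(0)^2}{(1-\gamma)^2}+\operatorname{Var}A(b\mathbf 1-\mathbf Z)\ \ge\ G(0)^2+\operatorname{Var}A(b\mathbf 1-\mathbf Z)=R(A).$$

Since $A$ commutes with shifts and positive scalings, $D(f)$ does not depend on $(m,\sigma)$. If the displayed error is below $B$, then $R(A)<B$, and Section B.2 shows that (8) must fail. Dominated convergence then gives

$$H'(0)=G'(0)=\gamma D(f)/\lambda>1,$$

so the fixed point is unstable.

If $H(u)=u$ for some $u>0$, solving the linear equation for $v$ gives a second fixed point. Otherwise, continuity gives $H(u)>u$ for all $u>0$. Every orbit started at $u>0$ then increases. It is unbounded, since a finite limit would be a fixed point of $H$. $\square$
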